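# Random Delays Do Not Separate from Bandit Feedback: Minimax Regret for Bandits, Semi-Bandits, MDPs, and Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Hoeven et al. (2023) bound the regret of delayed bandit learning by the cost of bandit feedback without delay plus the cost of delay with full information. We ask whether these costs still add up when the delays are i.i.d. and the adversary reacts to the feedback that has arrived. They do not, even for bounded delays and arbitrarily long horizons. The regret is governed by $\tau(m)$, the time needed to collect $m$ fresh observations. For every delay law, the minimax regret of the $K$-armed bandit is
$$\Theta\Big(\min\Big\{T,\ \sqrt{T\textstyle\sum_{0\le j\le \log_2K}\tau(2^j)}\Big\}\Big),$$
with universal constants. For delays uniform over $d\ge K$ values and large $T$, this is $(Kd)^{1/4}\sqrt T$, whereas full information gives $d^{1/4}\sqrt{T\ln K}$. For every delay law and large $T$, we also determine the minimax regret of combinatorial semi-bandits, MDPs with known transitions, and linear bandits, up to logarithmic factors.

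## 1 Introduction

Delays are often produced by a mechanism that nobody controls, such as a queue or a network. The environment may also react to the reports that get through. A mispricing, for instance, can persist until a trade that reveals it is reported.

A central principle of nonstochastic learning with delays is that delay and partial feedback are paid for separately. With $K$ arms and constant delay $d$, the minimax regret is of order $\sqrt{KT}+\sqrt{dT\ln K}$ (Cesa-Bianchi et al., 2019; Zimmert and Seldin, 2020). Van der Hoeven et al. (2023) derive this principle from a general analysis of Follow The Regularized Leader (FTRL) and extend it to three structured settings. Their delays and losses are fixed in advance. We ask what becomes of the principle when the delays are random and the losses adapt.

The protocol is as follows. In round $t\in[T]$ the adversary picks a loss vector $\ell_t$, while the learner draws an action $a_t$ and suffers $a_t^\top\ell_t$. A delay $d_t\in\{0,1,\dots,\infty\}$ is then drawn from a known law, independently of everything so far. At the end of round $t+d_t$ the learner receives $(t,a_t,\mathcal L(\ell_t,a_t))$, where $\mathcal L$ is the feedback function. The adversary may use all earlier actions and delays. The regret is
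$$\mathcal R_T=\max_u\ \mathbb E\Big[\sum_{t=1}^T(a_t-u)^\top\ell_t\Big],$$
where $u$ ranges over fixed actions, or over occupancy measures in an MDP.

Our results are stated in terms of the *collection time*
$$\tau(m)=\min\{b\in\mathbb N:\ bF(b)\ge m\},\qquad F(b)=\mathbb P(d_t<b),\qquad m>0 .$$
Roughly, $\tau(m)$ is the time it takes for $m$ observations made from now on to arrive.

### 1.1 Contributions

**One quantity replaces the two costs.** Each setting has a number $\kappa$ of observations that together are worth one full-information observation. We show that the regret is determined by $\tau(\kappa)$. The table gives worst-case minimax rates for large $T$, up to logarithmic factors. Its last two columns assume $d\ge\kappa$.

| Setting | $\kappa$ | Any delay law | Constant delay $d$ | Uniform on $\{0,\dots,d-1\}$ |
|---|---|---|---|---|
| Experts | $1$ | $\sqrt{T\tau(1)}$ | $\sqrt{dT}$ | $d^{1/4}\sqrt T$ |
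| $K$-armed bandits | $K$ | $\sqrt{T\tau(K)}$ | $\sqrt{dT}$ | $(Kd)^{1/4}\sqrt T$ |
| Semi-bandits | $K/B$ | $B\sqrt{T\tau(K/B)}$ | $B\sqrt{dT}$ | $B(Kd/B)^{1/4}\sqrt T$ |
| MDPs | $SA$ | $H\sqrt{T\tau(SA)}$ | $H\sqrt{dT}$ | $H(SAd)^{1/4}\sqrt T$ |
| Linear bandits | $K^2$ | $\sqrt{T\tau(K^2)}$ | $\sqrt{dT}$ | $K^{1/2}d^{1/4}\sqrt T$ |

A constant delay has $\tau(\kappa)\asymp\kappa+\tau(1)$, which is why the costs separate. In particular, a long constant delay makes bandit feedback essentially free. Under a long uniform delay, bandit feedback still costs a factor $\kappa^{1/4}$.

**Multi-armed bandits.** Here we find the minimax regret up to universal constants, for every delay law and all $K$ and $T$. The algorithm gives each arm its own deadline and builds its regularizer from $\tau$. For uniform delays with $d\ge K$, it improves the $\sqrt{dT\ln K}$ guarantee of Zimmert and Seldin (2020) by a factor of at least $(d/K)^{1/4}$, against a stronger adversary.

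**Lower bounds.** Our adversaries hold a loss fixed during a block and withdraw whatever part of it the learner has seen. They need only the feedback that has already reached the learner. As far as we know, these are the first lower bounds showing that bounded, action-independent delays and bandit feedback interact polynomially at all large horizons.

### 1.2 Additional related work

**Nonstochastic losses.** Existing bounds are expressed through the total delay, possibly after skipping some rounds (Thune et al., 2019; Zimmert and Seldin, 2020). This remains so in recent work on convex bandits and MDPs (Ryabchenko et al., 2026a; Kulkarni et al., 2026). The matching lower bounds use delay sequences known to the adversary (Weinberger and Ordentlich, 2002; Masoudian et al., 2022). Feedback that is lost altogether is known to interact multiplicatively with bandit feedback (Audibert and Bubeck, 2010). In our examples, all feedback arrives within a time independent of $T$.

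**Stochastic losses.** Joulani et al. (2013) show that random delays cost an additive term when the losses are i.i.d. Lancewicki et al. (2021) express that term through quantiles of the delay law, and Vernade et al. (2017) study feedback censored at a deadline.

**Techniques.** Reweighting the feedback that meets a deadline is the importance weighting of label-efficient prediction (Cesa-Bianchi et al., 2005). Ryabchenko et al. (2026b) use random deadlines to meet capacity constraints. Lemma 1 adapts the stability analysis of van der Hoeven et al. (2023). Algorithm 1 builds on implicit normalization (Audibert and Bubeck, 2010) and on the treatment of missing estimates by Zimmert and Seldin (2020).

In the lower bounds, halving the candidates by majority votes of random signs is classical (see Ben-David et al., 2009). The off-center ball comes from Shamir (2015). An adversary who stays unpredictable given the public record resembles the insider of Kyle (1985).

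## 2 Preliminaries

We assume $T\ge2$ and $\mathbb P(d_t<\infty)>0$. The function $\tau$ is nondecreasing. Its definition gives, for all $m>0$ and integers $k\ge1$,
$$\tau(km)\le k\,\tau(m),\qquad \frac1{F(\tau(m))}\le\frac{\tau(m)}m,\qquad (b-1)F(b-1)<m\ \text{ for }1\le b\le\tau(m).\tag{1}$$

We write $\mathbb E_t$ for the expectation given everything determined before $(a_t,d_t)$ is drawn. This includes $\ell_t$ and $d_1,\dots,d_{t-1}$. For loss estimates $\hat\ell_s$, let
$$\hat L_t=\sum_{s:\,s+d_s<t}\hat\ell_s,\qquad \hat L^m_t=\sum_{s<t}\hat\ell_s,\qquad M_t=\hat L_t^m-\hat L_t .$$
Thus $M_t$ is the sum of the estimates that are missing in round $t$.

**Regularizers.** Let $\mathcal W$ be compact and convex. A regularizer $R$ has a continuous positive definite Hessian on an open convex set $U$ that meets $\mathcal W$, and diverges at the boundary of $U$. Define
$$w(L)=\arg\min_{w\in\mathcal W\cap U}\big(L^\top w+R(w)\big),\qquad \|y\|_w^2=y^\top(\nabla^2R(w))^{-1}y,$$
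and let $\|\cdot\|_w^\star$ be the dual norm. We call $R$ *$\rho$-stable* if, for $w,w'\in\mathcal W\cap U$,
$$\|w'-w\|^\star_w\le\rho\quad\Longrightarrow\quad\tfrac14\nabla^2R(w)\preceq\nabla^2R(w')\preceq4\nabla^2R(w).$$

## 3 Analysis

For the upper bounds, the learner discards feedback that misses a deadline $b$ and reweights the rest. A short deadline keeps the estimates recent but increases their variance.

**Lemma 1.** *Let $R$ be $\rho$-stable, $b\in\mathbb N$, and $q=F(b)>0$. Suppose the learner plays so that $\mathbb E_t[a_t]=w_t:=w(\hat L_t)$, and uses $\hat\ell_t=\tilde\ell_t\,\mathbb I\{d_t<b\}/q$, where $\tilde\ell_t$ does not depend on $d_t$. Assume that for all $t$ and $w\in\mathcal W\cap U$,*
$$\mathbb E_t[\tilde\ell_t]=\ell_t,\qquad\|\ell_t\|_w\le\alpha,\qquad\mathbb E_t\|\tilde\ell_t\|^2_{w_t}\le\beta^2,\qquad\|\tilde\ell_t\|_{w_t}\le\frac{\rho q}{32b}.$$
*Then for all $u\in\mathcal W\cap U$,*
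$$\mathbb E\Big[\sum_{t=1}^T(a_t-u)^\top\ell_t\Big]\le R(u)-R(w_1)+24T\Big(\alpha^2b+\frac{\beta^2}q\Big).$$

If $\beta^2=\kappa\alpha^2$ and $b=\tau(\kappa)$, then by (1) the last term is at most $48\alpha^2\tau(\kappa)T$.

The next lemma shows that the collection time is unavoidable. It concerns a *layered game* with integer parameters $H,S\ge1$, $A\ge2$ and $1\le\kappa\le A$. Let $J=\lfloor\log_2A\rfloor$.

- In each round, the learner picks a policy that assigns an action in $[A]$ to each pair $(h,s)\in[H]\times[S]$.
- In each layer $h$, a state $s$ is drawn uniformly and independently. The learner suffers the loss $\ell_t(h,s,i)\in[0,1]$ of its action $i$.
- The first $2^J$ actions are split into $2^{\lfloor\log_2\kappa\rfloor}$ equal groups of consecutive actions. The other actions join arbitrary groups.
- At each visited pair, the feedback reveals the losses of the whole group of the chosen action.

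**Lemma 2.** *In the layered game, for every learner there is an adversary such that*
$$\mathcal R_T\ge\frac H{100}\min\big\{T,\sqrt{T\Lambda}\big\},\qquad\text{where }\ \Lambda=\sum_{j=0}^J\tau\big(S\min\{2^j,\kappa\}\big).$$

The adversary runs a knockout tournament among the actions, decided by random signs. A sign serves as an action's loss for one block, and is replaced by a neutral value once the learner has seen it. The learner therefore gains nothing in expectation. Blocks are short enough that most signs stay hidden, so the champion keeps most of its advantage. Both lemmas are proved in Appendix A.

## 4 Multi-Armed Bandits

There are $K\ge2$ arms with losses in $[0,1]$. To treat bandits and experts together, we let an arm reveal its own loss and those of its neighbors in a known undirected graph. The graph has independence number at most $\kappa\le K$. Bandit feedback corresponds to $\kappa=K$ and full information to $\kappa=1$. Let
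$$\Lambda=\sum_{j=0}^{\lfloor\log_2K\rfloor}\tau(\min\{2^j,\kappa\}).$$

An arm played with probability $x$ is observed at least once in $1/x$ rounds on average. This suggests the deadline $b(x)$ below. For $x>0$ define
$$b(x)=\tau\big(\min\{\kappa,1/x\}\big),\qquad G(x)=\int_{1/K}^x\frac{b(y)}y\,dy .$$
Since $b\ge1$, the function $G$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. Let $\phi$ be its inverse.

> **Algorithm 1: FTRL with one deadline per arm**
>
> **Input:** $\eta>0$. Set $\lambda_0=0$. For $t=1,\dots,T$:
>
> 1. Let $\lambda_t$ be the largest $\lambda\le\lambda_{t-1}+1$ such that $\sum_i\phi\big(\eta(\lambda-\hat L_t(i))\big)\le1$.
> 2. Set $x_t(i)=\phi\big(\eta(\lambda_t-\hat L_t(i))\big)$ and $r_t=1-\sum_ix_t(i)$.
> 3. Draw an arm from $p_t(i)=x_t(i)+r_t/K$. Let $\pi_t(i)$ be the probability that it reveals arm $i$.
> 4. When the feedback of round $t$ arrives, form
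> $$\hat\ell_t(i)=\frac{\ell_t(i)\,\mathbb I\{i\text{ is revealed and }d_t<b(x_t(i))\}}{\pi_t(i)\,F(b(x_t(i)))}.$$

Without the constraint $\lambda\le\lambda_{t-1}+1$, this is FTRL with a separable regularizer whose second derivative is $b(x)/(\eta x)$. The constraint stops a weight from more than doubling before its deadline, so no log-barrier is needed.

**Theorem 3.** *For every delay law, Algorithm 1 with $\eta=\sqrt{2\Lambda/(3T)}$ guarantees*
$$\mathcal R_T\le\min\{T,\,10\sqrt{T\Lambda}\}.$$
*Conversely, on some graph with independence number at most $\kappa$, every learner can be forced to have $\mathcal R_T\ge\frac1{100}\min\{T,\sqrt{T\Lambda}\}$. This graph can be taken edgeless when $\kappa=K$, and it is complete when $\kappa=1$.*

The lower bound is Lemma 2 with $H=S=1$ and $A=K$, since removing edges only withholds information. The upper bound is proved in Appendix B. That appendix also shows that the stronger notion of regret, with the maximum inside the expectation, costs at most $2\sqrt{T\tau(\kappa)\ln K}$ more. Without delay, Theorem 3 recovers the rate $\sqrt{\kappa T(1+\ln(K/\kappa))}$ of Eldowa et al. (2023).

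**Corollary 4.** *For $T\ge\Lambda$, the minimax regret has the following orders.*

| Delay law | Full information | Bandit feedback |
|---|---|---|
| Constant $d$ | $\sqrt{(d+1)T\ln K}$ | $\sqrt{KT}+\sqrt{dT\ln K}$ |
| Uniform on $\{0,\dots,d-1\}$ | $d^{1/4}\sqrt{T\ln K}$ | $\sqrt{KT}+(Kd)^{1/4}\sqrt T$ |
| $0$ with probability $1/K$, otherwise $K^2$ | $\sqrt{KT\ln K}$ | $K\sqrt T$ |

*Proof.* For integers $m\le K$, the collection times are $\max\{m,d+1\}$, $\lceil\max\{m,\sqrt{md}\}\rceil$ and $Km$, respectively. ∎

In the last row, either handicap alone costs $\tilde\Theta(\sqrt{KT})$, and the two together cost $K\sqrt T$. Since $\Lambda\le2K\tau(1)$ always holds, this multiplicative interaction is the strongest possible, up to logarithmic factors.

## 5 Combinatorial Bandits

Here the action set is $\mathcal A\subseteq\{0,1\}^K$, with $\|a\|_1\le B\le K$ for all $a\in\mathcal A$. Losses lie in $[-1,1]^K$, and the feedback consists of the losses of the selected coordinates.

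**Theorem 5.** *Let $b=\tau(K/B)$. For every action set there is a learner with*
$$\mathcal R_T\le14B\sqrt{bT\ln(eK/B)}+64B^{3/2}b^2\ln T+2B .$$
*If $K\ge2B$, the minimax regret on some action set is $\Omega\big(B\min\{T,\sqrt{bT}\}\big)$.*

*Proof.* Let $\mathcal W$ be the convex hull of $\mathcal A$, and delete the coordinates that vanish on all of $\mathcal W$. We use the estimator and regularizer of van der Hoeven et al. (2023):
$$\tilde\ell_t(i)=\frac{a_t(i)\ell_t(i)}{w_t(i)},\qquad R(w)=\sum_i\Big(\frac{w(i)\ln w(i)}\eta-\frac{\ln w(i)}\gamma\Big).$$
The Hessian is diagonal, with entries $1/(\eta w(i))+1/(\gamma w(i)^2)$. If $\|w'-w\|_w^\star\le\rho:=1/(2\sqrt\gamma)$, then $|w'(i)-w(i)|\le w(i)/2$ for all $i$. Hence $R$ is $\rho$-stable.

We may take $\alpha^2=\eta B$ and $\beta^2=\eta K$, and we have $\|\tilde\ell_t\|_{w_t}\le\sqrt{\gamma B}$. So Lemma 1 applies with $\gamma=q/(64b\sqrt B)$.

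Replacing the comparator $u$ by $u'=(1-1/T)u+w_1/T$ costs at most $2B$. By Jensen's inequality, $0\le-\sum_iw(i)\ln w(i)\le B\ln(eK/B)$ on $\mathcal W$. Since also $u'\ge w_1/T$, we obtain
$$\mathcal R_T\le\frac{B\ln(eK/B)}\eta+\frac{K\ln T}\gamma+48\eta BbT+2B .$$
Optimizing $\eta$ and using $1/q\le bB/K$ gives the upper bound.

For the lower bound, apply Lemma 2 with $H=B$, $S=1$ and $\kappa=A=\lfloor K/B\rfloor$. The last term of $\Lambda$ is at least $b/2$ by (1). ∎

With full information, the same proof applies with $\tilde\ell_t=\ell_t$, $\beta=\alpha$ and $b=\tau(1)$. The leading term then becomes $14B\sqrt{\tau(1)T\ln(eK/B)}$.

## 6 Adversarial Markov Decision Processes

Consider an episodic MDP with $S$ states, $A$ actions, horizon $H$, a fixed initial state and known transitions. Each round is one episode, with losses $\ell_t(h,s,i)\in[0,1]$. The feedback consists of the losses along the trajectory.

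**Theorem 6.** *Let $b=\tau(SA)$. For every transition function there is a learner with*
$$\mathcal R_T\le14H\sqrt{bT\ln(eSA)}+64H^{3/2}b^2\ln T+2H .$$
*If $H,A\ge2$, the minimax regret for some transition function is $\Omega\big(H\min\{T,\sqrt{bT}\}\big)$.*

*Proof.* Let $\mathcal W$ be the polytope of occupancy measures, restricted to the reachable triples $(h,s,i)$. The policy that chooses $i$ with probability proportional to $w_t(h,s,i)$ has occupancy measure $w_t$ (see Zimin and Neu, 2013). The indicator vector $a_t$ of its trajectory therefore has mean $w_t$, and it has $H$ nonzero entries. The proof of Theorem 5 now applies with $K=HSA$ and $B=H$.

For the lower bound, let all transitions be uniform. Apply Lemma 2 to layers $2,\dots,H$ with $\kappa=A$. ∎

## 7 Linear Bandits

The action set $\mathcal W$ is a convex body in the Euclidean unit ball of $\mathbb R^K$. Losses satisfy $\|\ell_t\|_2\le1$, and the feedback is $a_t^\top\ell_t$.

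**Theorem 7.** *Let $b=\tau(K^2)$. For every such body there is a learner with*
$$\mathcal R_T=O\big(\sqrt{bT\ln T}+b^2\ln T\big).$$
*If $K\ge2$, the minimax regret on the ball with center $\frac12e_1$ and radius $\frac14$ is $\Omega\big(\min\{T,\sqrt{bT}\}/\ln T\big)$.*

The upper bound applies Lemma 1 to a Euclidean regularizer plus the entropic barrier. The lower bound needs a different adversary from Lemma 2, because a scalar observation never reveals a coordinate exactly. This adversary draws a Gaussian vector for each block and subtracts its posterior mean as feedback arrives. About $K^2$ observations are needed to remove a constant fraction of its variance. The proof is in Appendix C.

## 8 Future Work and Discussion

Against an adaptive adversary, the effective delay is the time needed to collect $\kappa$ fresh observations. It depends jointly on the feedback model and the delay law. Our lower bounds use both adaptivity and the randomness of the delays. They do not contradict the theorems of van der Hoeven et al. (2023), and they make no claim about oblivious adversaries.

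Several questions remain. Theorems 5–7 have logarithmic gaps and additive terms, which Theorem 3 avoids. Removing them would require extending per-coordinate deadlines beyond the simplex. Our algorithms also need to know the delay law. Finally, the linear bandit learner samples from log-concave distributions, and we have not tried to make it fast.

## Appendix A. Deferred Proofs for the Analysis (Section 3)

### Proof of Lemma 1

**One update.** We claim that, for $w=w(L)$,
$$\|y\|_w<\rho/4\quad\Longrightarrow\quad\|w(L+y)-w\|_w^\star\le4\|y\|_w.\tag{2}$$
Let $\Delta=w(L+y)-w$ and $r=\|\Delta\|_w^\star$. Adding the two first-order optimality conditions gives
$$\Delta^\top\big(\nabla R(w+\Delta)-\nabla R(w)\big)\le-y^\top\Delta\le r\|y\|_w.$$
Integrating the Hessian along the segment and using stability, the left side is at least $\frac r4\min\{r,\rho\}$. This proves (2).

**Several rounds.** We show by induction on $t$ that $\|w_t-w_s\|^\star_{w_s}\le\rho$ whenever $s\le t\le s+b$. Let $s<t$. The difference $\hat L_t-\hat L_s$ is a sum of at most $2b$ estimates $\hat\ell_k$, with $s-b<k<t$. For each of them $|k-s|\le b$ and $\max\{k,s\}<t$. The induction hypothesis and stability give
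$$\|\hat\ell_k\|_{w_s}\le2\|\hat\ell_k\|_{w_k}\le\frac{\rho}{16b}.$$
Thus $\|\hat L_t-\hat L_s\|_{w_s}\le\rho/8$, and (2) completes the induction. Consequently, local norms at rounds at most $b$ apart agree within a factor $2$.

**The regret.** Let $v_t=w(\hat L_t^m)$. The be-the-leader inequality states that
$$\sum_t(v_{t+1}-u)^\top\hat\ell_t\le R(u)-R(w_1).$$
As $\hat\ell_t$ is unbiased, it remains to bound $\mathbb E[(w_t-v_{t+1})^\top\hat\ell_t]$.

The sum $M_t$ has fewer than $b$ nonzero terms, so $\|M_t\|_{w_t}\le\rho/16$. By (2), $\|v_t-w_t\|^\star_{w_t}\le4\|M_t\|_{w_t}\le\rho/4$. Applying (2) again at $v_t$ gives
$$\mathbb E_t\big[(v_t-v_{t+1})^\top\hat\ell_t\big]\le4\,\mathbb E_t\|\hat\ell_t\|^2_{v_t}\le16\beta^2/q .$$
With $t_0=\max\{1,t-b\}$, we also have
$$\mathbb E_t\big[(w_t-v_t)^\top\hat\ell_t\big]=(w_t-v_t)^\top\ell_t\le8\alpha\|M_t\|_{w_{t_0}} .$$

Write $M_t=\sum_{s=t_0}^{t-1}Y_s$, where $Y_s=\hat\ell_s\mathbb I\{d_s\ge t-s\}$. Then $\mathbb E_s[Y_s]=c_s\ell_s$ for some $c_s\in[0,1]$. The norm at $w_{t_0}$ is determined before any $Y_s$ is drawn. The martingale differences $Y_s-\mathbb E_s[Y_s]$ are therefore orthogonal in expectation for this norm, and
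$$\mathbb E\|M_t\|_{w_{t_0}}\le b\alpha+\Big(\sum_s\mathbb E\|Y_s\|_{w_{t_0}}^2\Big)^{1/2}\le b\alpha+2\beta\sqrt{b/q}.$$
Each round thus contributes at most
$$16\beta^2/q+8\alpha^2b+16\alpha\beta\sqrt{b/q}\le24(\alpha^2b+\beta^2/q).\qquad∎$$

### Proof of Lemma 2

We use losses in $[-1,1]$. The map $\ell\mapsto(1+\ell)/2$ returns them to $[0,1]$ and halves the regret.

Let $m_j=\min\{2^j,\kappa\}$. Fix an odd integer $n$ and integers $0\le b_j\le\tau(Sm_j/16)$ with $n\sum_{j=1}^Jb_j\le T$. Time is divided into phases $j=J,J-1,\dots,1$. Phase $j$ consists of $n$ blocks of $b_j$ rounds. All losses after the last phase are zero.

**The adversary.** Each pair $(h,s)$ has an independent tournament on the first $2^J$ actions. Phase $j$ begins with $2^j$ survivors, which are paired in increasing order. The first member of each pair is its *challenger*.

Each match has independent uniform signs $Z_1,\dots,Z_n\in\{-1,1\}$. The challenger survives if $\sum_kZ_k>0$, and its partner survives otherwise. All signs are drawn before the game. The comparator plays the champion at every $(h,s)$.

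A challenger is *exposed* in round $t$ if feedback that arrived before round $t$ reveals its loss at $(h,s)$ in some round of the current block. Otherwise it is *hidden*. In block $k$, a hidden challenger has loss $-Z_k$. All other losses are zero.

**The learner's loss.** Fix a challenger and a round $t$ of block $k$. Condition on all the randomness except this challenger's sign $Z_k$. This includes the delays, the states and the learner's random seed.

By induction over the block, the runs with $Z_k=1$ and $Z_k=-1$ deliver the same feedback as long as the challenger is hidden. Whether it is hidden in round $t$ therefore does not depend on $Z_k$. If it is hidden, the learner's policy in round $t$ does not depend on $Z_k$ either. Averaging over $Z_k$ and summing over challengers shows that the learner's expected loss is zero.

**Few challengers are exposed.** In phase $j$, each of $2^{j-1}$ equal intervals of consecutive actions contains one challenger. A group therefore contains at most a fraction
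$$\max\{2^{-(j-1)},2^{-\lfloor\log_2\kappa\rfloor}\}\le2/m_j$$
of the challengers.

An earlier round of the block can expose challengers at $(h,s)$ only if it visits $(h,s)$ and its delay is less than $b_j-1$. By (1), the expected exposed fraction in any round is at most
$$\frac2{m_j}\cdot\frac{(b_j-1)F(b_j-1)}S\le\frac18.\tag{3}$$

**The champion's loss.** Given all randomness other than the signs of later phases, each of the $2^{j-1}$ survivors of phase $j$ is equally likely to become champion.

For a challenger, let $Y=\sum_{k'\ne k}Z_{k'}$, which is even. If $Y\neq0$, its survival does not depend on $Z_k$. If $Y=0$, it survives exactly when $Z_k=1$. Hence
$$\mathbb E\big[Z_k\,\mathbb I\{\text{hidden in round }t\}\,\mathbb I\{\text{survives}\}\big]=\tfrac12\,\mathbb P(\text{hidden in round }t,\ Y=0).$$

We use two standard binomial estimates. First, $\mathbb P(Y=0)\ge1/\sqrt{2n}$. Second, a sum of $r$ uniform signs takes any given value with probability at most $1/\sqrt{r+1}$. The signs $Z_{k+1},\dots,Z_n$ are independent of the earlier signs and the play up to round $t$, so
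$$\mathbb P(\text{exposed in round }t,\ Y=0)\le\frac{\mathbb P(\text{exposed in round }t)}{\sqrt{n-k+1}} .$$
Average over the challengers and apply (3). The champion's expected loss in round $t$ is at most
$$-\frac12\Big(\frac1{\sqrt{2n}}-\frac1{8\sqrt{n-k+1}}\Big).$$

Since $\sum_{k=1}^n(n-k+1)^{-1/2}\le2\sqrt n$, its expected loss over phase $j$ is at most $-b_j\sqrt n/5$. Each pair $(h,s)$ is visited with probability $1/S$. The expected regret is therefore at least
$$\frac H5\sqrt n\sum_{j=1}^Jb_j.$$
Some realization of the signs achieves this bound. It defines a deterministic adaptive adversary and a fixed comparator.

**Tuning.** Let $\Lambda'=\sum_{j=1}^J\tau(Sm_j/16)$. By (1), $\Lambda\le32\Lambda'$.

- If $T\ge\Lambda'$, take $b_j=\tau(Sm_j/16)$ and let $n$ be the largest odd integer at most $T/\Lambda'$. Then $n\ge T/(3\Lambda')$, and the regret is at least $\frac H5\sqrt{T\Lambda/96}$.
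- If $T<\Lambda'$, take $n=1$ and choose the $b_j$ to sum to $T$. The regret is at least $HT/5$.

Halving these bounds proves the lemma. ∎

## Appendix B. Deferred Proof for Multi-Armed Bandits (Section 4)

We prove the upper bound of Theorem 3. If $\eta>1/3$, then $T<6\Lambda$ and the bound is trivial. So assume $\eta\le1/3$. Let $g(x)=x/b(x)$, which is increasing.

**Weights fall at a bounded rate.** For $y\ge0$,
$$\phi(G(x)-y)\ge x-g(x)\,y.\tag{4}$$
Indeed, if $x'$ denotes the left side, then $y=\int_{x'}^xdz/g(z)\ge(x-x')/g(x)$.

**Weights rise slowly.** By (1), $b(2x)\ge b(x)/2$. Hence
$$G(2x)-G(x)\ge\tfrac{\ln2}2\,b(x)\ge\eta\, b(x),\qquad g(2x)\le4g(x).$$
The estimates are nonnegative and $\lambda_t\le\lambda_{t-1}+1$, so $G(x_t(i))$ increases by at most $\eta$ per round. It follows that
$$g(x_t(i))\le4g(x_s(i))\qquad\text{for }s\le t\le s+b(x_s(i)).\tag{5}$$

**The potential.** Define
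$$Q(z)=\int_{-\infty}^z\phi(y)\,dy,\qquad\Phi(L,\lambda)=\lambda-\frac1\eta\sum_iQ\big(\eta(\lambda-L(i))\big).$$
Substituting $y=G(x)$ gives $Q(0)=\int_0^{1/K}b(x)\,dx=\tau(\kappa)/K$.

Since $\phi\ge1$ on $[G(1),\infty)$, we have $Q(z)\ge\max\{0,z-G(1)\}$. Thus, for every arm $i^*$ and all $L,\lambda$,
$$\Phi(L,\lambda)-\Phi(0,0)\le L(i^*)+\frac{G(1)+\tau(\kappa)}\eta\le L(i^*)+\frac{4\Lambda}\eta.\tag{6}$$
The last step uses two consequences of (1):
$$\tau(\kappa)\le2\Lambda,\qquad G(1)=\int_1^K\tau(\min\{\kappa,m\})\frac{dm}m\le2\Lambda\ln2 .$$

Because $\hat L_t$ is nondecreasing, $\lambda_t\ge\lambda_{t-1}$. Moreover, $r_t>0$ forces $\lambda_t=\lambda_{t-1}+1$. For $\lambda\le\lambda_t$, the inequality $\hat L_t^m\ge\hat L_t$ gives $\partial_\lambda\Phi(\hat L^m_t,\lambda)\ge r_t$. Therefore
$$\Phi(\hat L_t^m,\lambda_t)-\Phi(\hat L_t^m,\lambda_{t-1})\ge r_t .$$
By the monotonicity of $\phi$ and (4),
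$$\Phi(\hat L_{t+1}^m,\lambda_t)-\Phi(\hat L_t^m,\lambda_t)\ge\sum_i\hat\ell_t(i)\Big(x_t(i)-\eta\,g(x_t(i))\big(M_t(i)+\hat\ell_t(i)\big)\Big).$$
Summing both inequalities over $t$ and applying (6) gives
$$\sum_t\big(r_t+x_t^\top\hat\ell_t-\hat\ell_t(i^*)\big)\le\frac{4\Lambda}\eta+\eta\sum_{t,i}g(x_t(i))\,\hat\ell_t(i)\big(\hat\ell_t(i)+M_t(i)\big).\tag{7}$$
We have $\mathbb E_t[\hat\ell_t]=\ell_t$ and $p_t^\top\ell_t\le r_t+x_t^\top\ell_t$. The expectation of the left side therefore bounds the regret against $i^*$.

**The variance term.** By (1), $1/F(b(x))\le b(x)(x+1/\kappa)$. On an undirected graph with self-loops, $\sum_ip_t(i)/\pi_t(i)$ is at most the independence number (Mannor and Shamir, 2011). As $x_t(i)\le p_t(i)\le\pi_t(i)$,
$$\sum_ig(x_t(i))\,\mathbb E_t\big[\hat\ell_t(i)^2\big]\le\sum_i\frac{x_t(i)}{\pi_t(i)}\Big(x_t(i)+\frac1\kappa\Big)\le2.\tag{8}$$

**The delay term.** Under $\mathbb E_t$, the factor $g(x_t(i))M_t(i)$ is fixed and $\hat\ell_t(i)$ has mean at most $1$. It thus suffices to bound the expectation of $\sum_{t,i}g(x_t(i))M_t(i)$.

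A nonzero estimate $\hat\ell_s(i)$ is missing for fewer than $b(x_s(i))$ rounds. By (5),
$$\sum_{t,i}g(x_t(i))M_t(i)\le4\sum_{s,i}\hat\ell_s(i)\,b(x_s(i))\,g(x_s(i))=4\sum_sx_s^\top\hat\ell_s .$$
The expectation of the right side is at most $4T$. Altogether,
$$\mathcal R_T\le4\Lambda/\eta+6\eta T\le10\sqrt{T\Lambda}.\qquad∎$$

**The maximum inside the expectation.** Run the algorithm with the estimates $\ell'_t(i)=\gamma^{-1}\ln(1+\gamma\hat\ell_t(i))$. Since $0\le\ell_t'\le\hat\ell_t$, inequality (7) and the bounds on its right side remain valid.

We have $\mathbb E_t\,e^{\gamma(\ell_t'(i)-\ell_t(i))}\le1$, which implies
$$\mathbb E\max_i\sum_t(\ell_t'(i)-\ell_t(i))\le\frac{\ln K}\gamma.$$
Also $\ell'_t(i)\ge\hat\ell_t(i)-\gamma\hat\ell_t(i)^2/2$ and $x\le\tau(\kappa)g(x)$. So (8) gives $\mathbb E_t[x_t^\top\ell'_t]\ge x_t^\top\ell_t-\gamma\tau(\kappa)$. Optimizing $\gamma$ adds $2\sqrt{T\tau(\kappa)\ln K}$ to the bound.

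## Appendix C. Deferred Proofs for Linear Bandits (Section 7)

### Upper bound in Theorem 7

Let $\Psi$ be the entropic barrier of $\mathcal W$, the convex conjugate of $\theta\mapsto\ln\int_{\mathcal W}e^{\theta^\top x}dx$. It is a $K$-self-concordant barrier (Bubeck and Eldan, 2015; Chewi, 2021). For each interior point $w$, the density on $\mathcal W$ proportional to $e^{\nabla\Psi(w)^\top x}$ has mean $w$ and covariance $\Sigma=(\nabla^2\Psi(w))^{-1}$.

We use three standard properties of such barriers (Nesterov and Nemirovskii, 1994). For $w'=w+\Sigma^{1/2}z$ with $\|z\|_2\le1/2$, and for $u\in\mathcal W$:

- $w'\in\mathcal W$;
- $\frac14\nabla^2\Psi(w)\preceq\nabla^2\Psi(w')\preceq4\nabla^2\Psi(w)$;
- $\Psi((1-1/T)u+w/T)-\Psi(w)\le K\ln T$.

Take $R(w)=\|w\|_2^2/(2\eta)+\Psi(w)/\gamma$. It is $\rho$-stable for $\rho=1/(2\sqrt\gamma)$, and we may take $\alpha^2=\eta$.

**Sampling.** We truncate the sampling scheme of Bubeck and Eldan. Draw $X$ from the density above at $w=w_t$, and let $\zeta=\Sigma^{-1/2}(X-w_t)$. This vector is isotropic and log-concave, so $\mathbb E(v^\top\zeta)^4\le C_0$ for all unit vectors $v$ and a universal constant $C_0$.

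Let $Y=\zeta\,\mathbb I\{\|\zeta\|_2^2\le16C_0K\}$, with mean $\mu$ and covariance $V$. The Cauchy–Schwarz and Markov inequalities give $\mathbb E(v^\top(\zeta-Y))^2\le1/4$. Hence $\|\mu\|_2\le1/2$ and $V\succeq I/2$. Set
$$a_t=w_t+\tfrac12\Sigma^{1/2}(Y-\mu),\qquad\tilde\ell_t=2\,(a_t^\top\ell_t)\,\Sigma^{-1/2}V^{-1}(Y-\mu).$$
The action is the midpoint of $w_t+\Sigma^{1/2}Y\in\{w_t,X\}$ and $w_t-\Sigma^{1/2}\mu$, so it lies in $\mathcal W$. Direct computation gives $\mathbb E_t[a_t]=w_t$, $\mathbb E_t[\tilde\ell_t]=\ell_t$, and $\|\tilde\ell_t\|_{w_t}^2\le C_1\gamma K$ for a universal constant $C_1$.

**Tuning.** Lemma 1 applies whenever $\gamma\le\gamma_0:=q/(64b\sqrt{C_1K})$. Shift the comparator as in Theorem 5 and use $1/q\le b/K^2$. This gives
$$\mathcal R_T\le\frac1{2\eta}+\frac{K\ln T}\gamma+24bT\Big(\eta+\frac{C_1\gamma}K\Big)+2 .$$
The choices $\eta=1/\sqrt{bT}$ and $\gamma=\min\{\gamma_0,K\sqrt{\ln T/(bT)}\}$ prove the bound. ∎

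### Lower bound in Theorem 7

Let $N=K-1$ and $b'=\min\{T,\tau(N^2)\}$. By (1), $b'\ge\min\{T,b\}/4$. We use $n=\lfloor T/b'\rfloor$ blocks of $b'$ rounds, followed by zero losses. Every action can be written as $a_t=c_t(1,v_t)$, with $c_t\ge1/4$ and $\|v_t\|_2\le1$.

**A Gaussian adversary.** We first ignore the bound on the losses, and extend the learner arbitrarily to feedback outside its range. Draw independent vectors $Z_1,\dots,Z_n\sim\mathcal N(0,I_N/N)$ and scalars $\xi_1,\dots,\xi_T\sim\mathcal N(0,1)$.

For $t$ in block $k$, let $\mathcal I_t$ be the set of rounds $s$ in that block with $s+d_s<t$. Define
$$y_s=\xi_s+v_s^\top Z_k,\qquad\Sigma_t=\Big(NI_N+\sum_{s\in\mathcal I_t}v_sv_s^\top\Big)^{-1},\qquad\mu_t=\Sigma_t\sum_{s\in\mathcal I_t}y_sv_s .$$
For a scale $\sigma\ge1$ to be chosen, set
$$\ell_t=\frac1\sigma\big(\xi_t,\ Z_k-\mu_t\big),\qquad u=\Big(\frac12,\ -\frac{\bar Z}{4\sigma}\Big),\qquad\bar Z=\frac1{\sqrt n}\sum_kZ_k .$$
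The feedback of round $s$ is $c_s(y_s-v_s^\top\mu_s)/\sigma$.

Condition on the learner's seed, on all delays, and on the Gaussian variables of the other blocks. Order the rounds of block $k$ by arrival time. Each of $c_s,v_s,\mu_s$ is then a function of the observations that precede $y_s$, and $\mathcal I_t$ is an initial segment of the order.

This is Bayesian linear regression with an adaptive design. Given $(y_s)_{s\in\mathcal I_t}$, the vector $Z_k$ has law $\mathcal N(\mu_t,\Sigma_t)$, the action $a_t$ is determined, and $\xi_t$ is still an independent standard normal. Consequently
$$\mathbb E[a_t^\top\ell_t]=0,\qquad\mathbb E[u^\top\ell_t]=-\frac{\mathbb E\operatorname{tr}\Sigma_t}{4\sigma^2\sqrt n}.$$

By Cauchy–Schwarz,
$$\operatorname{tr}\Sigma_t\ge \frac{N^2}{\operatorname{tr}(\Sigma_t^{-1})}\ge \frac{N^2}{N^2+|\mathcal I_t|}.$$
By (1), $\mathbb E|\mathcal I_t|\le N^2$, so Jensen's inequality gives $\mathbb E\operatorname{tr}\Sigma_t\ge1/2$. The expected regret against $u$ is therefore at least
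$$\frac{b'\sqrt n}{8\sigma^2}\ge\frac{\sqrt{b'T}}{12\sigma^2}.\tag{9}$$

**Truncation.** The actual adversary switches to zero losses at the first round with $\|\ell_t\|_2>1$. If $\|\bar Z\|_2>\sigma$, we replace $u$ by the center of the ball. Losses and comparator are now admissible.

The vector $\bar Z$ is a centered Gaussian whose covariance has trace at most $2$. Conditionally, so is each $\sigma\ell_t$. The probability that either modification occurs is therefore $O(Te^{-\sigma^2/8})$.

In both games the realized regret has second moment $O(T^2)$. By Cauchy–Schwarz, the two expected regrets differ by $O(T^{3/2}e^{-\sigma^2/16})$. Take $\sigma^2=C\ln T$ with a sufficiently large universal constant $C$. The difference is then at most half of the lower bound in (9).

Fixing a favorable realization of the Gaussian variables gives a deterministic adaptive adversary and a fixed comparator with regret $\Omega(\sqrt{b'T}/\ln T)$. ∎
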